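\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\tq}{\tilde q}
\newcommand{\inLaw}{\stackrel{\mathcal L}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[CLT for non-unique Fr\'echet means]{Uniform Gaussian approximation and a Central Limit Theorem for non-unique Fr\'echet means of Riemannian manifolds}
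\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Central Limit Theorem for Fr\'echet means on complete Riemannian manifolds that assumes neither uniqueness of the mean nor any condition on the cut locus. The mean set may be a submanifold. A Gaussian field selects a point of it and also determines the normal fluctuation at that point. We then drop the Hessian hypothesis as well, and show that the sample mean is approximated by the minimizer of a Gaussian perturbation of the Fr\'echet function. On a closed manifold the relative error is $O(n^{-1/8}\log^2 n)$ at every point and every scale down to $n^{-1/2}$, uniformly over all distributions that dominate a fixed non-zero absolutely continuous measure.
\end{abstract}
\maketitle

\section{Introduction}

The Central Limit Theorem (CLT) for intrinsic Fr\'echet means goes back to Bhattacharya and Patrangenaru \cite{BP} and was put in a general form by Bhattacharya and Lin \cite{BL}. Eltzner, Galaz-Garc\'ia, Huckemann and Tuschmann \cite[Theorem A]{EGHT} derived from the latter a Gaussian $\sqrt n$-limit on a complete Riemannian manifold under the following hypotheses, which we list with their labels.
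\begin{itemize}
\item[(A1)] The Fr\'echet mean $q_o$ is unique.
\item[(B)] The cut locus is topologically stable.
\item[(C)] Some neighborhood of $\Cut(q_o)$ has probability zero.
\item[(A4--5)] The first two derivatives of the squared distance satisfy moment and $L^1$-continuity conditions at $q_o$.
\item[(A6)] The expected Hessian at $q_o$ is non-singular.
\end{itemize}

The conditions on the cut locus have since been relaxed considerably. Hotz, Le and Wood \cite{HLW} allow a continuous density near $\Cut(q_o)$; see also \cite{Pa,QYY}. Lytchak and Huckemann \cite{LH}, extending \cite{LB}, showed that the cut locus of a mean always has probability zero. Together with \cite[Theorem 5.23]{vdV}, this gives the CLT at a unique mean whenever the Fr\'echet function has a non-degenerate second order expansion there. Degenerate Hessians are studied by Eltzner and Huckemann \cite{EH} and by Nakabayashi \cite{Na}. These limit theorems are formulated at a single mean of a fixed distribution. Eltzner \cite{El} treats finitely many means, and leaves aside mean sets that contain a submanifold (see the discussion of Assumption~2.3 there).

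In this note we remove (A1), and we give an approximation that is uniform in the distribution. Let $M$ be a complete connected Riemannian manifold with distance $\dd$ and base point $o$. Let $Y,Y_1,Y_2,\dots$ be independent with law $\mu$, let $F(q)=\EE\,\dd^2(q,Y)$, and let $K$ be the set of minimizers of $F$. Let $q_n$ be any measurable choice of Fr\'echet mean of $Y_1,\dots,Y_n$, and let $\pi_n$ be a measurable choice of a point of $K$ nearest to $q_n$. Write $W$ for the centered Gaussian process on $L^2(\mu)$ with $\EE\, W(f)W(g)=\Cov(f(Y),g(Y))$, and set
\begin{equation}\label{E:GZ}
G(q)=W\big(\dd^2(q,\cdot)-\dd^2(o,\cdot)\big),\qquad
Z(a)=-2\,W(\log_a(\cdot))\in T_aM\quad(a\in K).
\end{equation}
We use continuous versions of these two fields. The hypothesis that replaces the whole list above is the following Morse--Bott condition.
\begin{itemize}
\item[(H)] $K$ is a finite disjoint union of closed $C^1$ submanifolds, of any dimensions. There is a continuous family of self-adjoint operators $\Lambda_a$ on $T_aM$, $a\in K$, positive definite on the normal spaces of $K$, such that, uniformly in $a\in K$,
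\[
F(\exp_av)=F(a)+\tfrac12\langle\Lambda_av,v\rangle+o(|v|^2).
\]
\end{itemize}
Under (H), $\Lambda_a$ is non-negative and its kernel is $T_aK$. We let $\Lambda_a^+$ be the operator that inverts $\Lambda_a$ on the normal space and vanishes on $T_aK$. We also consider a separation condition.
\begin{itemize}
\item[(S)] No two distinct points $a,a'\in K$ satisfy $\dd(a,Y)=\dd(a',Y)$ almost surely.
\end{itemize}
This is vacuous for a unique mean. It holds whenever $\mu$ is not singular with respect to the volume (Lemma~\ref{L:SEP}).

\begin{theorem}[CLT without uniqueness]\label{T:A}
Let $M$ be a complete Riemannian manifold and let $\mu$ have a finite moment of some order $p>2$. If $K$ is finite, $p=2$ suffices. If (H) and (S) hold, then $G|_K$ has almost surely a unique minimizer $\xi$, and
\begin{equation}\label{E:CLT}
\big(\pi_n,\ \sqrt n\,\log_{\pi_n}q_n\big)\inLaw\big(\xi,\ -\Lambda_\xi^+Z(\xi)\big)\quad\text{in }TM.
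\end{equation}
If only (H) holds, the left side is tight, and each of its subsequential limits has the form of the right side for some random minimizer $\xi$ of $G|_K$.
\end{theorem}

For $K=\{q_o\}$ this contains \cite[Theorem A]{EGHT} (Remark~\ref{R:OLD}). In general $\xi$ and $Z$ are dependent, and the normal fluctuation need not be centered given $\xi$ (Example~\ref{EX:CYL}).

Our second result assumes nothing about $K$, the Hessian or the cut locus. Fix $p\in(2,3]$ and $L\ge1$, and put
\[
\mathcal P=\{\mu:\EE\,\dd(o,Y)^p\le L^p\},\qquad B=\overline B(o,2L+2),\qquad \alpha=\frac{p-2}{2p+2}.
\]
Let $\tq_n$ be a measurable choice of minimizer of $F+n^{-1/2}G$ on $B$. Let $V(q)=-2\,\EE\log_qY$, which is the gradient of $F$ wherever $F$ is differentiable (see Section~\ref{S:LOG}).

\begin{theorem}[Uniform Gaussian approximation at all scales]\label{T:B}
Let $M$ be a complete Riemannian manifold and let $\nu\neq0$ be a measure that is absolutely continuous with respect to the volume. There is a constant $C=C(M,o,p,L,\nu)$ with the following property. For every $\mu\in\mathcal P$ with $\mu\ge\nu$ and every $n\ge2$, the sample and $G$ can be coupled so that
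\begin{equation}\label{E:B1}
\sup_{x\in M}\ \EE\left[\frac{\dd(q_n,\tq_n)}{n^{-1/2}+\dd(x,q_n)+\dd(x,\tq_n)}\right]\le C\,n^{-\alpha}\log^2n .
\end{equation}
In the same coupling, for every smooth vector field $e$,
\begin{equation}\label{E:B2}
\EE\min\big\{1,\ \sqrt n\,\big|\langle V,e\rangle(q_n)-\langle V,e\rangle(\tq_n)\big|\big\}\le C_e\,n^{-c},
\end{equation}
where $c=c(p)>0$ and $C_e$ does not depend on $\mu$ or $n$.
\end{theorem}

If $M$ is closed, we may take $B=M$ and $\alpha=1/8$, in every dimension. To interpret \eqref{E:B1}, let $r\ge n^{-1/2}$ and let $\psi\colon M\to[0,1]$ be $r^{-1}$-Lipschitz and supported in $B(x,r)$. Then $|\psi(q_n)-\psi(\tq_n)|$ is at most four times the quotient in \eqref{E:B1}. So the laws of $q_n$ and $\tq_n$ remain close after magnification about any point by any factor up to $\sqrt n$. One estimate thus covers the classical, smeary and non-unique regimes, as well as distributions that move between them as $n$ grows. Estimate \eqref{E:B2} resolves, in addition, the fluctuations transverse to a mean set of positive dimension. A version of \eqref{E:B1} holds on Alexandrov and $\mathrm{RCD}$ spaces of finite dimension (Theorem~\ref{T:OMNI}). We do not claim that the exponents are optimal.

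Both theorems rest on a coupling in which $q_n$ minimizes $\sqrt nF+G$ up to an error proportional to the distance from $q_n$ (Proposition~\ref{P:COUPLE}). An error of this shape survives rescaling, and it allows us to differentiate. The place of cut locus stability is taken by an $L^2$-stability of the logarithm near $K$, which holds automatically (Lemma~\ref{L:STAB}).

Several ingredients are due to others. The convergence $\pi_n\to\xi$ alone is an instance of the classical argmax theorem \cite{KP,vdVW}. Imaizumi and Otsu \cite{IO} approximate general M-estimators by optimizers of Gaussian processes. Theirs is the work closest to Theorem~\ref{T:B}, and we claim no novelty for such an approximation at the macroscopic scale. To our knowledge, the relative bound \eqref{E:B1} at all scales, the bound \eqref{E:B2} and the joint limit \eqref{E:CLT} for $K$ of positive dimension are new. Random perturbations of $F$ at a unique mean are used in \cite{MMT}. Lindeberg's method with a smoothed maximum, and its combination with Strassen's theorem, come from \cite{Ch,CCK}, and the smoothing of min--max statistics from \cite{PT,CCW}. From Nakabayashi \cite{Na}, who assumes a unique mean and a H\"older continuous gradient, we take the idea of studying the gradient of $F$ at $q_n$ by trapping derivatives between difference quotients.

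Section~\ref{S:FM} sets up Fr\'echet means and the field $G$ on metric spaces. Section~\ref{S:LOG} contains the Riemannian estimates. The coupling is constructed in Section~\ref{S:OMNI}. Section~\ref{S:CLT} proves Theorems~\ref{T:A} and~\ref{T:B} and ends with examples.

\section{Fr\'echet means}\label{S:FM}

No smooth structure is needed in this section.

\subsection{Basic definitions}

\begin{definition}
A metric space $(Q,\dd)$ is \emph{locally doubling} if every closed ball $B'$ is compact and admits a constant $D$ with the following property: for $x\in B'$ and $0<s\le r$, the set $B'\cap\overline B(x,r)$ is covered by at most $(2r/s)^D$ balls of radius $s$ centered in $B'$.
\end{definition}

By the Bishop--Gromov inequality, complete Riemannian manifolds and finite dimensional Alexandrov and $\mathrm{RCD}$ spaces are locally doubling. Fix such a space $Q$ and a point $o\in Q$. Define $\mathcal P,B,\alpha,F,K,G,q_n,\tq_n$ as in the introduction, and let $\mu\in\mathcal P$. Unless stated otherwise, $C$ denotes a constant that depends only on $(Q,o,p,L)$ and may change from line to line.

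Put $b(y)=1+\dd(o,y)$. Then $\|b\|_{L^p(\mu)}\le C$, and
\begin{equation}\label{E:LIP}
|\dd^2(q,y)-\dd^2(q',y)|\le C\,b(y)\,\dd(q,q')\qquad(q,q'\in B,\ y\in Q).
\end{equation}
The triangle inequality also gives
\begin{equation}\label{E:COERCE}
F(q)-F(o)\ge \dd(o,q)\big(\dd(o,q)-2\,\EE\,\dd(o,Y)\big).
\end{equation}
Hence, for $0\le\eta\le1$, the set
\[
K_\eta=\{q:F(q)\le\min F+\eta\}
\]
is non-empty, compact and contained in $B(o,2L+1)$. Note that $K_0=K$.

\subsection{Fr\'echet sample means}
The point $q_n$ minimizes $F_n=\frac1n\sum_{j=1}^n\dd^2(\cdot,Y_j)$. By Chebyshev's inequality, the event
\[
\Omega_n=\Big\{\frac1n\sum_{j=1}^n\dd(o,Y_j)\le L+1\Big\}
\]
has probability at least $1-L^2/n$. On $\Omega_n$ we have $q_n\in B$, by \eqref{E:COERCE} for the empirical measure, and $F_n$ is $C$-Lipschitz on $B$.

\subsection{The Gaussian field}
We recall Dudley's bound \cite[Corollary 2.2.8]{vdVW}. Let $H$ be a centered Gaussian process, let $\sigma(s,t)=\|H_s-H_t\|_{L^2}$, and let $N(u)$ be the packing numbers of the index set for $\sigma$. If $\sqrt{\log N}$ is integrable, then $H$ has a version with uniformly $\sigma$-continuous paths, and every separable version satisfies, with an absolute constant,
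\begin{equation}\label{E:DUDLEY}
\EE\sup_{\sigma(s,t)\le\delta}|H_s-H_t|\le C\int_0^\delta\sqrt{\log N(u)}\,du .
\end{equation}
The pseudometric of $G$ is
\[
\rho(q,q')=\Var\big(\dd^2(q,Y)-\dd^2(q',Y)\big)^{1/2},
\]
and $\rho\le C\dd$ on $B$ by \eqref{E:LIP}. So $G$ has a continuous version on $B$. For $x\in B$, $r>0$ and $0<\delta\le\frac12$, the doubling property gives
\begin{equation}\label{E:WIDTH}
\EE\max_{q,q'\in B\cap\overline B(x,r)}|G(q)-G(q')|\le Cr,\qquad
\EE\max_{\substack{q,q'\in B\\ \dd(q,q')\le\delta}}|G(q)-G(q')|\le C\delta\sqrt{\log(1/\delta)} .
\end{equation}

The next lemma says that near-minimizers of a Gaussian field are close to each other, whatever the drift. It is a quantitative form of \cite[Lemma 2.6]{KP}. Related bounds in terms of the Gaussian width appear in \cite{IO}.

\begin{lem}\label{L:GAP}
Let $S\subseteq B$ be non-empty and compact, let $f\colon S\to\RR$ be continuous, and put $X=f+G$. For $\lambda>0$ define
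\[
\Gamma=\max_{q,q'\in S}\Big(\lambda\rho(q,q')-\max\{X(q),X(q')\}+\min_SX\Big)\ \ge0 .
\]
Then $\EE\,\Gamma\le\pi\lambda^2\,\EE\max_SG$. In particular, almost surely any two minimizers of $X$ are at $\rho$-distance zero.
\end{lem}

\begin{proof}
Let $G'$ be an independent copy of $G$, let $\EE'$ denote integration over $G'$, and put $t=\lambda\sqrt{2\pi}$. Since $\EE'\min\{G'(q),G'(q')\}=-\rho(q,q')/\sqrt{2\pi}$, every pair $q,q'$ satisfies
\[
\EE'\min_S(X+tG')\le\max\{X(q),X(q')\}-\lambda\rho(q,q').
\]
Thus $\EE'\min_S(X+tG')\le\min_SX-\Gamma$. On the other hand, $X+tG'$ has the same law as $X+(\sqrt{1+t^2}-1)G$, and $G$ is symmetric. Therefore
\[
\EE\,\EE'\min_S(X+tG')\ge\EE\min_SX-\tfrac12t^2\,\EE\max_SG .
\]
This proves the bound. The $\rho$-diameter of the set of minimizers is at most $\Gamma/\lambda$, so the last assertion follows on letting $\lambda\to0$.
\end{proof}

\begin{cor}\label{C:UNIQUE}
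If (S) holds, then $G|_K$ has almost surely a unique minimizer.
\end{cor}

\begin{proof}
For $a,a'\in K$ the variable $\dd^2(a,Y)-\dd^2(a',Y)$ has mean zero. So (S) says exactly that $\rho$ separates the points of $K$. Apply Lemma~\ref{L:GAP} with $S=K$ and $f=0$.
\end{proof}

\section{The Riemannian logarithm}\label{S:LOG}

In this section $Q=M$ is a complete Riemannian $m$-manifold.

\subsection{Background}
For $q,y\in M$ choose $\log_qy\in T_qM$ with $\exp_q(\log_qy)=y$ and $|\log_qy|=\dd(q,y)$, jointly Borel in $(q,y)$. There is only one choice when $y\notin\Cut(q)$. Since $\mu(\Cut(a))=0$ for every Fr\'echet mean $a$ \cite{LH}, the field $Z$ in \eqref{E:GZ} does not depend on the choice. The field $V$ may depend on it away from $K$, and our results hold for every choice.

The following semiconcavity estimate is well known (cf.\ \cite[Lemma VI.1]{Na}).

\begin{lem}\label{L:SC}
For $q\in B$, $y\in M$ and $v\in T_qM$ with $|v|\le2$,
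\[
\dd^2(\exp_qv,y)\le\dd^2(q,y)-2\langle\log_qy,v\rangle+C\,b(y)|v|^2 .
\]
\end{lem}

\begin{proof}
Choose $r\in(0,1)$ such that $3r$ is less than the injectivity radius on $\overline B(o,2L+3)$. Put $w=\log_qy$, so that $|w|\le Cb(y)$. If $|v|\ge r/2$, the claim follows from $\dd(\exp_qv,y)\le|w|+|v|$. Let $|v|<r/2$. If $|w|\le r$, it is Taylor's formula for the smooth function $\dd^2$ near the diagonal. If $|w|>r$, put $z=\exp_q(rw/|w|)$. Taylor's formula for $\dd(\cdot,z)$ gives
\[
\dd(\exp_qv,y)\le\dd(\exp_qv,z)+|w|-r\le|w|-\langle w,v\rangle/|w|+C|v|^2,
\]
with $C$ uniform by compactness. Now square both sides.
\end{proof}

Integrating in $y$, we obtain
\begin{equation}\label{E:SCF}
F(\exp_qv)\le F(q)+\langle V(q),v\rangle+C|v|^2\qquad(q\in B,\ |v|\le2).
\end{equation}
In particular, $V$ vanishes at local minimizers of $F$ in $B$, and it equals the gradient of $F$ wherever the latter exists.

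\subsection{Stability of the logarithm near the mean set}
Fix a smooth vector field $e$ with $|e|\le1$ on $B$. Constants may now depend on $e$. For $q\in K_1$ and $0<|s|\le1$ define functions of $y\in M$ by
\[
D_s(q)=\frac{\dd^2(\exp_q(se(q)),\cdot)-\dd^2(q,\cdot)}{s},\qquad D_0(q)=-2\langle\log_q(\cdot),e(q)\rangle .
\]
The points $\exp_q(se(q))$ lie in $B$, and $|D_s(q)|\le Cb$. Put $\gamma=(p-2)/(4p-4)$.

\begin{lem}\label{L:STAB}
Let $0\le\eta\le1$, $q,q'\in K_\eta$ and $|s|,|s'|\le\sqrt\eta$. Then
\[
\|D_s(q)-D_{s'}(q')\|_{L^2(\mu)}\le C\big(\eta+\dd(q,q')\big)^\gamma .
\]
\end{lem}

\begin{proof}
Put $t=(\eta+\dd(q,q'))^{1/2}$. We may assume $0<t\le1$. Let $C_0$ be the constant of Lemma~\ref{L:SC}. By that lemma, the function
\[
s\mapsto\dd^2(\exp_q(se(q)),y)-C_0b(y)s^2
\]
has an upper supporting line at each point of $[-1,1]$, and one of slope $D_0(q)(y)$ at $0$. It is therefore concave, and $s\mapsto D_s(q)-C_0bs$ is non-increasing on $[-1,1]$. For $|s|\le t$ this gives
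\[
|D_s(q)-D_t(q)|\le D_{-t}(q)-D_t(q)+4C_0bt .
\]
Because $q$ almost minimizes $F$,
\[
\int\big(D_{-t}(q)-D_t(q)\big)\,d\mu=\frac{2F(q)-F(\exp_q(te))-F(\exp_q(-te))}{t}\le\frac{2\eta}{t}\le2t .
\]
Hence $\|D_s(q)-D_t(q)\|_{L^1}\le Ct$, and likewise for $(s',q')$. The maps $q\mapsto\exp_q(te(q))$ are uniformly Lipschitz on $B$, so \eqref{E:LIP} gives
\[
|D_t(q)-D_t(q')|\le Cb\,\dd(q,q')/t\le Cbt .
\]
Thus $D_s(q)-D_{s'}(q')$ has $L^1$-norm at most $Ct$ and $L^p$-norm at most $C$. By H\"older's inequality its $L^2$-norm is at most $Ct^{(p-2)/(2p-2)}=Ct^{2\gamma}$.
\end{proof}

Using local orthonormal frames and a partition of unity of the form $\sum\chi_j^2=1$, choose smooth vector fields $e_1,\dots,e_k$ of length at most one such that
\begin{equation}\label{E:FRAME}
v=\sum_{i=1}^k\langle v,e_i(q)\rangle e_i(q)\qquad(q\in B,\ v\in T_qM).
\end{equation}
We have $\langle Z(a),e(a)\rangle=W(D_0(a))$. So Lemma~\ref{L:STAB} with $\eta=0$ and $e=e_i$, together with Dudley's bound, shows that $Z$ has a continuous version on $K$.

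Now let $\eta_n=n^{-1/4}$ and $T_n=(K_{\eta_n}\times\{\pm\frac1n\})\cup(K\times\{0\})$. On $T_n$ consider the process
\[
H(q,s)=\frac{G(\exp_q(se(q)))-G(q)}{s}\quad(s\ne0),\qquad H(a,0)=\langle Z(a),e(a)\rangle .
\]
It is a continuous version of $W(D_s(q))$. Let $\omega_n(\delta)$ be the supremum of $|H(q,s)-H(q',s')|$ over all pairs in $T_n$ with $\dd(q,q')\le\delta$.

\begin{cor}\label{C:MOD}
For $0\le\delta\le1$ we have $\EE\,\omega_n(\delta)\le C(\eta_n+\delta)^{\gamma/2}$.
\end{cor}

\begin{proof}
We bound the covering numbers of $T_n$ at radius $u$ in the pseudometric of $H$. Its diameter is at most $C$. If $u\ge C_1\eta_n^\gamma$, with $C_1$ a large constant, Lemma~\ref{L:STAB} gives the bound $(C/u)^{m/\gamma}$.

Let $u<C_1\eta_n^\gamma$. The pseudometric is at most $Cn\,\dd$ on each slice $s=\pm1/n$, by \eqref{E:LIP}. It is at most $C\dd^\gamma$ on the slice $s=0$, by Lemma~\ref{L:STAB} with $\eta=0$. This gives the bound $(Cn/u)^{m/\gamma}$, and in this range $n\le(C_1/u)^{4/\gamma}$.

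So the covering and packing numbers are at most $(C/u)^C$, independently of $n$. The pairs that define $\omega_n(\delta)$ are at distance at most $u_0=C(\eta_n+\delta)^\gamma$. By \eqref{E:DUDLEY}, $\EE\,\omega_n(\delta)\le C\sqrt{u_0}$.
\end{proof}

\subsection{Separation of points}

\begin{lem}\label{L:SEP}
Let $\nu\ne0$ be a finite measure, absolutely continuous with respect to the volume. There is $\kappa\in(0,1]$, depending only on $M$, $B$ and $\nu$, such that $\rho\ge\kappa\dd$ on $B\times B$ for every probability measure $\mu\ge\nu$ with finite second moment.
\end{lem}

\begin{proof}
After restricting $\nu$ we may assume that it has compact support. For $\mu\ge\nu$ we have $\Var u(Y)\ge\min_{c\in\RR}\int(u-c)^2d\nu$. If the lemma fails, there are therefore points $x_j\ne x_j'$ in $B$ and constants $c_j$ such that
\[
\int(u_j-c_j)^2\,d\nu\to0,\qquad\text{where } u_j=\frac{\dd^2(x_j',\cdot)-\dd^2(x_j,\cdot)}{\dd(x_j,x_j')} .
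\]
The $u_j$ are uniformly bounded on the support of $\nu$. Passing to a subsequence, we may assume that $x_j\to x$, $x_j'\to x'$, $c_j\to c$, and that the directions of $\log_{x_j}x_j'$ converge to a unit vector $w\in T_xM$.

Off the closed null set $\Cut(x)\cup\Cut(x')$, the functions $u_j$ converge pointwise to a smooth function $u$. If $x\ne x'$, then $u=(\dd^2(x',\cdot)-\dd^2(x,\cdot))/\dd(x,x')$, and its gradient at $y$ is a non-zero multiple of $\log_yx-\log_yx'\neq0$. If $x=x'$, then $u=-2\langle\log_x(\cdot),w\rangle$, and $\log_x$ is a diffeomorphism onto an open set. In both cases $u$ has no critical points, so $\{u=c\}$ has volume zero. But $u=c$ holds $\nu$-almost everywhere, by bounded convergence. This is a contradiction.
\end{proof}

Taking for $\nu$ the absolutely continuous part of $\mu$, we see that (S) holds unless $\mu$ is singular.

\section{An omnibus Gaussian approximation}\label{S:OMNI}

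Let $Q$ again be any locally doubling space. Put
\[
X_n=\sqrt n\,F+G,\qquad \eps_n=n^{-\alpha}\log n .
\]

\subsection{The coupling}
The inequality in the following definition has the shape familiar from Ekeland's variational principle.

\begin{definition}
A point $a\in B$ is an \emph{almost minimizer} of $X_n$ if
\begin{equation}\label{E:ALMOST}
X_n(a)\le X_n(q)+6\eps_n\Big(\dd(a,q)+\frac1n\Big)\qquad\text{for all }q\in B .
\end{equation}
\end{definition}

\begin{prop}\label{P:COUPLE}
For every $\mu\in\mathcal P$ and $n\ge2$, the sample and $G$ can be coupled so that $q_n$ is an almost minimizer of $X_n$ with probability at least $1-C\eps_n$.
\end{prop}

\begin{proof}
By enlarging $C$ we may assume that $n$ is large. Write $\eps=\eps_n$. Let $N\subseteq B$ be an $n^{-3}$-net with $|N|\le n^{C_0}$, where $C_0\ge1$, and put $\beta=C_0\eps^{-1}\log n$. For $u\colon N\to\RR$ define
\[
\nabla u(a,q)=\frac{u(a)-u(q)}{\dd(a,q)+1/n},\qquad\|u\|=\max_{a,q\in N}|\nabla u(a,q)| .
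\]

\emph{Step 1: Smoothing.} Fix a non-empty set $A\subseteq N$ and let
\[
T(u)=\min_{a\in A}\max_{q\in N}\nabla u(a,q),\qquad
T_\beta(u)=-\frac1\beta\log\sum_{a\in A}\Big(\sum_{q\in N}e^{\beta\nabla u(a,q)}\Big)^{-1}.
\]
Then $|T_\beta-T|\le\beta^{-1}\log|N|\le\eps$. The first three derivatives of $x\mapsto\log\sum_ie^{x_i}$ are joint cumulants under a probability measure on the indices. As multilinear forms for the supremum norm, they are therefore bounded by an absolute constant. By the chain rule,
\[
\Big|\frac{d^j}{dt^j}T_\beta(u+tw)\Big|\le C\beta^{j-1}\|w\|^j\qquad(j=1,2,3).
\]
Let $\chi\colon\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The function $\Phi=\chi(T_\beta/\eps)$ satisfies
\begin{equation}\label{E:SANDWICH}
\mathbf 1_{\{T\le\eps\}}\le\Phi\le\mathbf 1_{\{T\le4\eps\}} .
\end{equation}
Since $\beta\ge1/\eps$, its $j$-th derivative in the direction $w$ is at most $C\eps^{-1}\beta^{j-1}\|w\|^j$ in absolute value, for $j=1,2,3$. So $\Phi(u+w)$ differs from the second order Taylor polynomial at $u$ by at most
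\begin{equation}\label{E:TAYLOR}
C\eps^{-1}\min\{\beta\|w\|^2,\beta^2\|w\|^3\}\le C\eps^{-1}\beta^{p-1}\|w\|^p .
\end{equation}

\emph{Step 2: Replacement.} Let $\zeta_j(q)=\dd^2(q,Y_j)-\dd^2(o,Y_j)-F(q)+F(o)$. Up to an additive term that does not depend on $q$ and so does not affect $\Phi$,
\[
\sqrt nF_n=\sqrt nF+n^{-1/2}\sum_{j=1}^n\zeta_j .
\]
Also, $X_n$ has the law of $\sqrt nF+n^{-1/2}\sum_jG_j$, where the $G_j$ are independent copies of $G$, independent of the sample. The vectors $\zeta_j$ and $G_j$ in $\RR^N$ are centered and have the same covariance. By \eqref{E:LIP}, $\EE\|\zeta_j\|^p\le C$. Since $\|G_j\|$ is the largest absolute value of at most $n^{2C_0}$ centered Gaussian variables of variance at most $C$, we have $\EE\|G_j\|^p\le C(\log n)^{p/2}$.

Replace $\zeta_j$ by $G_j$ one index at a time, and expand about the sum of the remaining terms. The Taylor terms of order at most two have equal expectations. By \eqref{E:TAYLOR} and the identity $\alpha(p+1)=p/2-1$,
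\begin{equation}\label{E:LINDEBERG}
|\EE\Phi(\sqrt nF_n)-\EE\Phi(X_n)|\le Cn^{1-p/2}\eps^{-1}\beta^{p-1}(\log n)^{p/2}\le Cn^{-\alpha}(\log n)^{p/2-1}\le C\eps .
\end{equation}

\emph{Step 3: Matching.} Let $a_n$ be a point of $N$ nearest to $q_n$, with ties broken by a fixed order. Consider the random set
\[
\mathcal E=\Big\{a\in N:\max_{q\in N}\nabla X_n(a,q)\le4\eps\Big\}.
\]
On $\Omega_n$ we have $F_n(a_n)\le\min F_n+Cn^{-3}$, and hence $\max_q\nabla(\sqrt nF_n)(a_n,q)\le Cn^{-3/2}\le\eps$. So \eqref{E:SANDWICH} and \eqref{E:LINDEBERG} give
\begin{equation}\label{E:HALL}
\Prb(a_n\in A)\le\Prb(\mathcal E\cap A\ne\emptyset)+C\eps\qquad\text{for every }A\subseteq N .
\end{equation}

We now use the finite form of Strassen's theorem \cite{St}. Join a source to each $a\in N$ with capacity $\Prb(a_n=a)$. Join $a$ to each set $E\subseteq N$ containing it with infinite capacity, and join $E$ to a sink with capacity $\Prb(\mathcal E=E)$. By \eqref{E:HALL}, every cut has capacity at least $1-C\eps$. A maximal flow therefore extends to a coupling of $a_n$ and $\mathcal E$ with $\Prb(a_n\in\mathcal E)\ge1-C\eps$. Given this pair, draw the sample from its conditional law given $a_n$, and draw $G$ from its conditional law given $\mathcal E$.

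\emph{Step 4: Removing the net.} Let $\theta$ be the largest oscillation of $X_n$ between points of $B$ at distance at most $n^{-3}$. By \eqref{E:LIP} and \eqref{E:WIDTH}, $\EE\theta\le Cn^{-5/2}$. Hence $\Prb(2\theta>\eps/n)\le Cn^{-3/2}/\eps\le C\eps$. Suppose that $\Omega_n$ occurs, that $a_n\in\mathcal E$ and that $2\theta\le\eps/n$. Then $q_n\in B$. Approximating $q\in B$ by a point of $N$, we obtain
\[
X_n(q_n)-X_n(q)\le2\theta+4\eps\Big(\dd(q_n,q)+\frac2{n^3}+\frac1n\Big)\le6\eps\Big(\dd(q_n,q)+\frac1n\Big).\qedhere
\]
\end{proof}

On a manifold we draw the pair $(G,Z)$ at the end of Step 3, so that $Z$ is defined in the coupling too.

\subsection{Approximation at all scales}

\begin{thm}\label{T:OMNI}
Let $Q$ be locally doubling, let $\mu\in\mathcal P$ and $n\ge2$, and use the coupling of Proposition~\ref{P:COUPLE}. For $x\in Q$ put $R_x=n^{-1/2}+\dd(x,q_n)+\dd(x,\tq_n)$.
\begin{itemize}
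\item[(1)] With no further assumption, $\EE\min\{1,\rho(q_n,\tq_n)/R_x\}\le Cn^{-\alpha/2}\log n$.
\item[(2)] If $\rho\ge\kappa\dd$ on $B\times B$ for some $\kappa\in(0,1]$, then $\EE[\dd(q_n,\tq_n)/R_x]\le C\kappa^{-2}n^{-\alpha}\log^2n$.
\end{itemize}
\end{thm}

\begin{proof}
Both integrands are at most one. At a cost of $C\eps_n$, we may thus restrict to the event that $q_n$ is an almost minimizer. On this event, a point $x'\in B$ nearest to $x$ satisfies $R_{x'}\le2R_x$. So we may also assume $x\in B$.

Let $r_j=2^jn^{-1/2}$ and $S_j=B\cap\overline B(x,r_j)$ for $0\le j\le J$, where $J\le C\log n$ is such that $S_J=B$. Fix $\lambda>0$, and let $\Gamma_j$ be the variable of Lemma~\ref{L:GAP} for $X_n$ on $S_j$. By that lemma and \eqref{E:WIDTH},
\[
\Gamma^*=\sum_{j=0}^J\frac{\Gamma_j}{r_j}\qquad\text{satisfies}\qquad\EE\,\Gamma^*\le C\lambda^2\log n .
\]
Let $j$ be the least index with $q_n,\tq_n\in S_j$. Then $r_j\le2R_x$, and $\tq_n$ minimizes $X_n$ on $S_j$. The definition of $\Gamma_j$ and \eqref{E:ALMOST} give
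\begin{equation}\label{E:KEY}
\lambda\rho(q_n,\tq_n)\le\Gamma_j+X_n(q_n)-X_n(\tq_n)\le2R_x\Gamma^*+6\eps_n\Big(\dd(q_n,\tq_n)+\frac1n\Big).
\end{equation}

For (1), use $\dd(q_n,\tq_n)+1/n\le R_x$ to get $\rho(q_n,\tq_n)/R_x\le(2\Gamma^*+6\eps_n)/\lambda$, and take $\lambda=n^{-\alpha/2}$. For (2), take $\lambda=12\eps_n/\kappa$. The left side of \eqref{E:KEY} is then at least $12\eps_n\dd(q_n,\tq_n)$, so
\[
\frac{\dd(q_n,\tq_n)}{R_x}\le\frac{\Gamma^*}{3\eps_n}+n^{-1/2}.
\]
The right side has expectation at most $C\kappa^{-2}\eps_n\log n$.
\end{proof}

\section{A Riemannian Central Limit Theorem without uniqueness}\label{S:CLT}

We return to a complete Riemannian manifold and work in the coupling of Proposition~\ref{P:COUPLE}.

\subsection{Almost minimizers in the Riemannian case}
Let $q$ be an almost minimizer of $X_n$. Testing \eqref{E:ALMOST} at the points of $K$ gives
\begin{equation}\label{E:VALUE}
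\sqrt n\,\big(F(q)-\min F\big)+G(q)\le\min_KG+C\eps_n .
\end{equation}
By \eqref{E:WIDTH} and Markov's inequality, all almost minimizers therefore lie in $K_{\eta_n}$, except on an event of probability at most $Cn^{-1/4}$. Let $\mathcal A_n$ be the event that $q_n$ and $\tq_n$ are almost minimizers and lie in $K_{\eta_n}$. Since $\alpha\le1/8$, we have $\Prb(\mathcal A_n)\ge1-C\eps_n$.

Let $q\in K_{\eta_n}$ be an almost minimizer, and let $e$ and $H$ be as in Section~\ref{S:LOG}. Test \eqref{E:ALMOST} at $\exp_q(\pm e(q)/n)$, apply \eqref{E:SCF}, and multiply by $n$. This gives
\[
0\le\pm\sqrt n\,\langle V,e\rangle(q)\pm H(q,\pm\tfrac1n)+Cn^{-1/2}+12\eps_n ,
\]
and hence
\begin{equation}\label{E:FOC}
-H(q,\tfrac1n)-C\eps_n\le\sqrt n\,\langle V,e\rangle(q)\le-H(q,-\tfrac1n)+C\eps_n .
\end{equation}

\subsection{Proof of Theorem~\ref{T:B}}
Estimate \eqref{E:B1} follows from Lemma~\ref{L:SEP} and Theorem~\ref{T:OMNI}(2).

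For \eqref{E:B2}, rescale $e$ so that $|e|\le1$ on $B$, and put $\delta=n^{-\alpha/2}$. Apply \eqref{E:B1} with $x=o$, noting that the denominator is bounded on $\mathcal A_n$. By Markov's inequality, with probability at least $1-Cn^{-\alpha/2}\log^2n$, the event $\mathcal A_n$ occurs and $\dd(q_n,\tq_n)\le\delta$. In that case \eqref{E:FOC}, applied at both points, gives
\[
\sqrt n\,\big|\langle V,e\rangle(q_n)-\langle V,e\rangle(\tq_n)\big|\le\omega_n(\delta)+C\eps_n .
\]
Corollary~\ref{C:MOD} now yields \eqref{E:B2} with $c=\alpha\gamma/4$. \qed

\subsection{Proof of Theorem~\ref{T:A}}
From here on $\mu$ is fixed, and constants may depend on it. By Corollary~\ref{C:UNIQUE}, it suffices to show that every subsequence has a further subsequence along which \eqref{E:CLT} holds for some random minimizer $\xi$ of $G|_K$.

Suppose first that $p>2$. We may assume $p\le3$ and choose $L$ so that $\mu\in\mathcal P$. The following step applies to an arbitrary mean set and does not use (H).

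\begin{prop}\label{P:GRAD}
We have $\dd(q_n,\pi_n)\to0$ in probability. Every subsequence has a further subsequence along which
\[
\big(q_n,\sqrt n\,V(q_n)\big)\inLaw\big(\xi,-Z(\xi)\big)\quad\text{in }TM,
\]
where $\xi$ is a random point, defined jointly with $(G,Z)$, that minimizes $G$ on $K$.
\end{prop}

\begin{proof}
By compactness, $\delta_n=\max\{\dd(q,K):q\in K_{\eta_n}\}\to0$, and $\dd(q_n,\pi_n)\le\delta_n$ on $\mathcal A_n$. This proves the first assertion. From \eqref{E:VALUE} and \eqref{E:WIDTH} we get
\begin{equation}\label{E:SELECT}
G(\pi_n)-\min_KG\to0\quad\text{in probability.}
\end{equation}
For each field $e=e_i$ in \eqref{E:FRAME}, inequality \eqref{E:FOC} shows that, on $\mathcal A_n$,
\begin{equation}\label{E:SCORE}
\big|\sqrt n\,\langle V,e\rangle(q_n)+\langle Z,e\rangle(\pi_n)\big|\le\omega_n(\delta_n)+C\eps_n .
\end{equation}
The right side tends to zero in probability by Corollary~\ref{C:MOD}.

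The pair $(G,Z)$ takes values in a separable Banach space of continuous fields, and its law does not depend on $n$. As $K$ is compact, the triples $(G,Z,\pi_n)$ are tight. Pass to a subsequence along which they converge in law to $(G,Z,\xi)$. Evaluation of a continuous field at a point is jointly continuous. So \eqref{E:SELECT} shows that $\xi$ minimizes $G$ on $K$, and \eqref{E:SCORE} with \eqref{E:FRAME} gives the stated limit.
\end{proof}

Hypothesis (H) converts this into a statement about $v_n=\log_{\pi_n}q_n$.

\begin{lem}\label{L:LIN}
Assume (H). As $v\to0$ in $T_aM$, uniformly in $a\in K$,
\[
(d_v\exp_a)^*\,V(\exp_av)=\Lambda_av+o(|v|).
\]
\end{lem}

\begin{proof}
Put $q=\exp_av$ and denote the left side by $g$. For $|w|\le|v|$ we have $\exp_a(v+w)=\exp_q\big(d_v\exp_a(w)+O(|w|^2)\big)$. Since $V$ is bounded on $B$, \eqref{E:SCF} gives
\[
F(\exp_a(v+w))\le F(\exp_av)+\langle g,w\rangle+C|w|^2 .
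\]
Expanding both values of $F$ by (H), we obtain $\langle\Lambda_av-g,w\rangle\le C|w|^2+o(|v|^2)$. For $t\in(0,1)$, take $w$ of length $t|v|$ in the direction of $\Lambda_av-g$. Then $|\Lambda_av-g|\le Ct|v|+o(|v|)/t$. Divide by $|v|$, let $v\to0$, and then let $t\to0$.
\end{proof}

Put $g_n=(d_{v_n}\exp_{\pi_n})^*V(q_n)$. Since $v_n\to0$ in probability, Proposition~\ref{P:GRAD} gives $(\pi_n,\sqrt n\,g_n)\inLaw(\xi,-Z(\xi))$ along the subsequence. The vector $v_n$ is normal to $K$, because $\pi_n$ is a nearest point. Thus $v_n=\Lambda^+_{\pi_n}\Lambda_{\pi_n}v_n$. The family $\Lambda_a^+$ is continuous on $K$, so Lemma~\ref{L:LIN} gives
\[
v_n=\Lambda_{\pi_n}^+g_n+o(|v_n|).
\]
It follows first that $\sqrt n\,|v_n|$ is bounded in probability, and then that $\sqrt n\,(v_n-\Lambda_{\pi_n}^+g_n)\to0$ in probability. This proves \eqref{E:CLT} along the subsequence when $p>2$.

It remains to treat $K=\{a_1,\dots,a_\ell\}$ with $p=2$. Here the usual local argument applies (cf.\ \cite{El,Pa}). We use \cite[Theorem 5.23]{vdV} in the following form. Suppose that $h(v,y)$ is Lipschitz in $v$ near $0\in\RR^m$ with a square integrable constant, and is differentiable at $0$ for $\mu$-almost every $y$. Suppose that $\EE h(v,Y)$ has a second order expansion at its minimum point $0$, with non-singular Hessian $\Lambda$. Then empirical minimizers $\hat v_n$ that tend to $0$ in probability satisfy
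\[
\sqrt n\,\hat v_n=-\Lambda^{-1}n^{-1/2}\sum_j\nabla_vh(0,Y_j)+o_\Prb(1).
\]

Choose small disjoint closed normal balls $U_i$ about the $a_i$. Let $q_n^i$ be a measurable minimizer of $F_n$ on $U_i$, equal to $q_n$ when $q_n\in U_i$. The law of large numbers holds uniformly on compact sets, by \eqref{E:LIP}. With \eqref{E:COERCE}, it shows that $q_n^i\to a_i$ and $\dd(q_n,K)\to0$ in probability. Since $\mu(\Cut(a_i))=0$, the quoted theorem applies to $h(v,y)=\dd^2(\exp_{a_i}v,y)$ and gives
\[
\sqrt n\,\log_{a_i}q_n^i=-\Lambda_{a_i}^{-1}Z_n(a_i)+o_\Prb(1),\qquad Z_n(a)=-\frac2{\sqrt n}\sum_{j=1}^n\log_aY_j .
\]
The summands are centered, because $V(a_i)=0$.

With probability tending to one, $q_n^i$ is a local minimizer of $F_n$. When we average Lemma~\ref{L:SC} over the sample at such a point, the linear term must vanish. Hence $0\le F_n(a_i)-F_n(q_n^i)=O_\Prb(1/n)$. It follows that $\pi_n$ minimizes
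\[
\hat G_n(a)=\sqrt n\,\big(F_n(a)-F_n(o)-F(a)+F(o)\big)
\]
over $K$ up to an error $o_\Prb(1)$. By the multivariate CLT, $(\hat G_n,Z_n)$ converges in law to $(G,Z)$ on the finite set $K$. Along any subsequence for which $(\hat G_n,Z_n,\pi_n)$ converges in law, we obtain \eqref{E:CLT} with $\xi$ a minimizer of $G|_K$. This completes the proof of Theorem~\ref{T:A}. \qed

\begin{rem}\label{R:OLD}
Assume the hypotheses of \cite[Theorem A]{EGHT}. Conditions (B) and (C) make $\dd^2(\cdot,y)$ a $C^2$ function on a fixed ball about $q_o$, for $\mu$-almost every $y$. Taylor's formula and (A4)--(A6) then give (H) with $K=\{q_o\}$. Condition (S) is vacuous, and \eqref{E:CLT} becomes
\[
\sqrt n\log_{q_o}q_n\inLaw N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad\Sigma=4\Cov(\log_{q_o}Y).
\]
This is the conclusion of that theorem.
\end{rem}

\subsection{Examples}

\begin{example}[The flat cylinder]\label{EX:CYL}
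The cut locus of $M=\sphere^1\times\RR$ is not topologically stable \cite{EGHT}. Let $Y=(\Theta,\cos\Theta)$ with $\Theta$ uniform. Then $F(\theta,t)=\pi^2/3+1/2+t^2$, so $K=\sphere^1\times\{0\}$. The support of $\mu$ meets the cut locus of every mean. Thus (A1), (B) and (C) all fail, while (H) and (S) hold. The Fourier series of $\theta^2$ on $[-\pi,\pi]$ shows that, up to an additive constant,
\[
G(\theta,0)=2\sqrt2\sum_{j\ge1}\frac{(-1)^j}{j^2}\,(A_j\cos j\theta+B_j\sin j\theta),
\]
where $A_j=\sqrt2\,W(\cos j\Theta)$ and $B_j=\sqrt2\,W(\sin j\Theta)$ are independent standard normal variables. Writing $q_n=(\theta_n,t_n)$, Theorem~\ref{T:A} gives $(\theta_n,\sqrt n\,t_n)\inLaw(\xi,A_1/\sqrt2)$.

With the other coefficients fixed, $\cos\xi$ is a non-decreasing function of $A_1$ that tends to $\pm1$ as $A_1\to\pm\infty$. Hence $\EE[A_1\cos\xi]>0$, and the normal fluctuation is not centered given $\xi$.
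\end{example}

\begin{example}[The circle]
On $\sphere^1$ consider the densities $(1+\tau\cos\theta)/2\pi$ with $0\le\tau\le\frac12$. Here $F(\theta)=\pi^2/3-2\tau\cos\theta$. For $\tau>0$ the mean is unique and the classical limit holds, but its variance is of order $\tau^{-2}$ as $\tau\to0$. For $\tau=0$ every point is a mean. All these measures dominate half the uniform distribution, so Theorem~\ref{T:B} applies to the whole family with a single constant. This includes $\tau$ of order $n^{-1/2}$, where the oscillations of $\sqrt nF$ and of $G$ have the same size.
\end{example}

\begin{example}[Two poles]
Let $\mu$ give mass $\frac12$ to each pole of the round sphere $\sphere^2$, a configuration mentioned in \cite{El}. Then $K$ is the equator, (H) holds and (S) fails. The sample mean set is a whole circle of latitude, so the longitude of $q_n$ can be chosen not to converge in law. Thus (S) cannot be omitted from the first assertion of Theorem~\ref{T:A}. The second assertion still applies. The normal component of $Z$ is constant along $K$, so $\sqrt n$ times the latitude of $q_n$ converges to $N(0,\pi^2/4)$ for every choice of $q_n$.
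\end{example}

\end{document}
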